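\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbin{\square}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{The Best Constant in Reimer's Inequality\\ for Sampling Without Replacement and Random Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random permutations, and hence the scores of equally strong players in a knockout tournament with a random draw, satisfy strong negative dependence inequalities for monotone events. For independent variables, Reimer's inequality $\P(A\bx B)\le \P(A)\P(B)$ for disjoint occurrence needs no monotonicity. We determine what it becomes for $m$ draws without replacement from $N$ distinct objects. Put $C_N(k,l)=(N)_k(N)_l/(N)_{k+l}$, where $(N)_k$ is a falling factorial. For every $m\le N$, the smallest factor with which the inequality holds for all events is $C_N(\lfloor m/2\rfloor,\lceil m/2\rceil)$. If the two events must be certified by at most $k$ and $l$ draws, where $k+l\le m$, the smallest factor is $C_N(k,l)$, provided that $2m\le N$ or $k+l=m$. In the remaining cases we only prove that it lies between $C_N(k,l)$ and its square. We also obtain the factor $C_N(k,l)$ for arbitrary events of a uniform random subset of fixed size, and the best factor, without size constraints, for a uniform perfect matching. One of the tools is a random knockout tournament in which reversing all the coins produces an independent order of elimination.
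\medskip

\noindent\textbf{MSC2020 subject classification}: Primary 60E15; Secondary 60C05, 62H05
\end{abstract}

\section{Introduction}

\subsection{Negative dependence and disjoint occurrence}

Sampling without replacement is the basic example of negative dependence. \citet{JP83} proved that a random permutation is \emph{negatively associated} (NA): increasing functions of disjoint groups of coordinates have non-positive covariance. \citet{SZH26} added negative regression dependence and its left-tail and right-tail versions. These properties concern monotone functions of groups that are fixed in advance. For independent variables there is an inequality free of both restrictions, in which the events are arbitrary and the groups may depend on the outcome.

Write $[m]=\{1,\ldots,m\}$. For a vector $\bm x$ and an index set $K$, let $\bm x_K=(x_i)_{i\in K}$ and $\bm x(K)=\{x_i:i\in K\}$.

\begin{definition}\label{def-box}
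Let $\Omega$ be a finite set of vectors with a common index set, and let $A,B\subset\Omega$. A set $K$ of indices is a \emph{witness} for $A$ at $\bm x\in\Omega$ if every $\bm y\in\Omega$ with $\bm y_K=\bm x_K$ belongs to $A$. The event $A\bx B$ consists of all $\bm x$ at which $A$ and $B$ have disjoint witnesses $K$ and $L$. If we also require $|K|\le k$ and $|L|\le l$, the event is denoted by $A\bx_{k,l}B$.
\end{definition}

A superset of a witness is a witness, and whether $K$ is a witness at $\bm x$ depends on $\bm x_K$ only. The following is known about the inequality
\begin{equation}\label{eq-bkr}
   \P(A\bx B)\le \P(A)\,\P(B).
\end{equation}
\begin{itemize}
\item[(1)] For product measures, \citet{BK85} proved \eqref{eq-bkr} for increasing events and conjectured it for all events. The conjecture was proved by \citet{Rei00}.

\item[(2)] On $\{0,1\}^N$, the validity of \eqref{eq-bkr} for increasing events is strictly stronger than NA \citep{Mar10}.

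\item[(3)] For increasing events, with witnesses taken relative to the whole cube, \eqref{eq-bkr} holds for a uniform random subset of fixed size \citep{BJ12}, for pivotal sampling \citep{Jon13}, and for a vertex set determined by a uniform random matching of a bipartite graph \citep{Mes20}.

\item[(4)] For arbitrary events and certain non-product measures, \citet{BG13} obtained \eqref{eq-bkr} after replacing disjointness of the witnesses by a stronger separation condition.
\end{itemize}

As \citet{BJ12} observe, \eqref{eq-bkr} cannot hold for all events when the coordinates are dependent. If the operation $\bx$ is kept, a factor must be inserted on the right. For real $s>k+l-1$, let $(s)_k=s(s-1)\cdots(s-k+1)$ and
\begin{equation}\label{eq-C}
   C_s(k,l)=\frac{(s)_k\,(s)_l}{(s)_{k+l}}=\prod_{i=0}^{l-1}\Big(1-\frac{k}{s-i}\Big)^{-1}.
\end{equation}
This quantity is symmetric and increasing in $k$ and $l$, and
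$$
   \exp\Big(\frac{kl}{s}\Big)\le C_s(k,l)\le \exp\Big(\frac{kl}{s-k-l+1}\Big).
$$
For an integer $N$, the number $1/C_N(k,l)$ is the probability that two independent uniform subsets of $[N]$, of sizes $k$ and $l$, are disjoint.

\subsection{Samples, draws and tournaments}\label{subsect-models}

We consider three models.

(1)\ \emph{Sampling without replacement}. For $1\le m\le N$, let $\Omega_{m,N}$ be the set of vectors in $[N]^m$ with distinct entries, with the uniform distribution. The case $m=N$ is a random permutation. Suppose that object $v$ carries a value $s_v$, with ties allowed, and that we observe $(s_{X_1},\ldots,s_{X_m})$ instead of the sample $\bm X$. A witness for an event of the observed vector is also a witness for the corresponding event of $\bm X$. Our upper bounds therefore hold for every finite population.

(2)\ \emph{Random draws}. A random draw of $2n$ players is a uniformly distributed partition of $[2n]$ into $n$ pairs. This is also the pairing behind the configuration model of random graphs \citep{Bol80}.

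(3)\ \emph{Knockout tournaments}. Let $N=2^\ell$ equally strong players enter a single-elimination tournament with a random draw in each round, and let $S_i$ count the wins of player $i$. Then $\bm S$ is a random permutation of a fixed vector, half of whose entries are zero \citep{MR23}.

\subsection{Motivation}

\citet{MR23} and \citet{SZH26} deduce negative dependence in model (3) from properties of random permutations. Here we also argue in the opposite direction, and use a knockout tournament to prove an inequality for permutations. Our aim is to find the exact factor that sampling without replacement introduces into \eqref{eq-bkr}. For arbitrary events $A$ and $B$ we prove the following.

\begin{itemize}
\item[(1)] On $\Omega_{m,N}$ with $2m\le N$ and $k+l\le m$,
\begin{equation}\label{eq-main}
    \P(A\bx_{k,l}B)\le C_N(k,l)\,\P(A)\,\P(B),
\end{equation}
and the factor is attained (Theorem \ref{th-half}). It does not depend on $m$.

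\item[(2)] For every $m\le N$, inequality \eqref{eq-main} holds when $k+l=m$, and the best factor for $A\bx B$ is $C_N(\lfloor m/2\rfloor,\lceil m/2\rceil)$ (Theorem \ref{th-all}).

\item[(3)] Inequality \eqref{eq-main} holds for a uniform subset of $[N]$ of fixed size, whenever $k+l\le N$ (Theorem \ref{th-slice}).

\item[(4)] For a random draw of $2n$ players, the best factor for $A\bx B$ is $C_{n-1/2}(\lfloor n/2\rfloor,\lceil n/2\rceil)$ (Theorem \ref{th-draw}).
\end{itemize}

Letting $N\to\infty$ with $m$ fixed returns Reimer's inequality for independent draws from a finite distribution. One case is not settled. When $2m>N$ and $k+l<m$, we prove \eqref{eq-main} only with the square of the factor (Theorem \ref{th-square}), and we leave the sharp form as Conjecture \ref{conj}. The same gap remains for random draws when $k+l<n$.

All proofs rest on the combinatorial lemma of \citet{Rei00}. Applying that lemma to two copies of a dependent vector, by encoding pairs of coordinates as coins, is the idea of \citet{BJ12}; it was developed further by \citet{BG13}. The use of match results as coordinates for \eqref{eq-bkr} appears in \citet{Jon13}. We add two constructions. The first applies the lemma twice in succession, with different coins. The second is a knockout tournament that yields two independent samples from a sequence of coins and its reversal. In each, the probability that two witnesses need no common coin can be computed exactly.

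Section \ref{sect-2} gives the lower bound and the form of Reimer's lemma that we use. Samples are treated in Section \ref{sect-3}, and draws and tournament scores in Section \ref{sect-4}.

\section{Fair coins and their reversal}\label{sect-2}

The next example shows that the factor in \eqref{eq-main} can never be lowered.

\begin{example}\label{ex-cyl}
Fix $\bm x^0\in\Omega_{m,N}$ and disjoint sets $K,L\subset[m]$ of sizes $k$ and $l$. Let $A=\{\bm x:\bm x_K=\bm x^0_K\}$ and $B=\{\bm x:\bm x_L=\bm x^0_L\}$. Then $A\bx B=A\bx_{k,l}B=A\cap B$, and
$$
   \P(A)=\frac1{(N)_k},\qquad \P(B)=\frac1{(N)_l},\qquad \P(A\cap B)=\frac1{(N)_{k+l}}.
$$
Thus equality holds in \eqref{eq-main}. \qed
\end{example}

General events are overlapping unions of such cylinders, so an upper bound cannot be obtained by summing this identity. For $\omega\in\{0,1\}^d$, write $\bar\omega=(1-\omega_1,\ldots,1-\omega_d)$. The following is the only external result needed for the inequalities.

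\begin{lemma}\label{le-reimer}
{\rm (\citealp{Rei00}; in this form, \citealp[Proposition 1.3]{BJ12})}\ \ For all $A,B\subset\{0,1\}^d$,
$$
   |A\bx B|\le \big|\{\omega:\ \omega\in A,\ \bar\omega\in B\}\big|.
$$
\end{lemma}

A \emph{coin scheme} on $\Omega$ consists of a finite-valued random element $\Theta$ and, for each of its values $\theta$, a map $\phi_\theta:\{0,1\}^{d(\theta)}\to\Omega$. Given $\Theta$, let $\omega$ be uniform on $\{0,1\}^{d(\Theta)}$, and put
$$
   \bm X=\phi_\Theta(\omega),\qquad \bm Y=\phi_\Theta(\bar\omega).
$$
At the outcome $(\theta,\omega)$, a set $W\subset[d(\theta)]$ of coins \emph{fixes} a set $K$ of coordinates if $\phi_\theta(\omega')_K=\phi_\theta(\omega)_K$ whenever $\omega'_W=\omega_W$.

\begin{lemma}\label{le-coins}
In a coin scheme, let $G$ be the event that $A$ and $B$ have witnesses at $\bm X$ which are fixed by disjoint sets of coins. Then $\P(G)\le \P(\bm X\in A,\ \bm Y\in B)$.
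\end{lemma}

\begin{proof}
Condition on $\Theta=\theta$, and let $A'=\phi_\theta^{-1}(A)$ and $B'=\phi_\theta^{-1}(B)$. A set of coins that fixes a witness for $A$ at $\phi_\theta(\omega)$ is a witness for $A'$ at $\omega$, and likewise for $B$. Hence $G$ implies $\omega\in A'\bx B'$. Apply Lemma \ref{le-reimer}, divide by $2^{d(\theta)}$, and average over $\theta$.
\end{proof}

\section{Sampling without replacement}\label{sect-3}

\subsection{Samples of at most half of the population}

It is convenient to work with a full permutation and to restrict where the witnesses may lie.

\begin{theorem}\label{th-half}
Let $A,B\subset\Omega_{N,N}$, let $k+l\le N$, and let $I,J\subset[N]$ be possibly overlapping sets with $|I|+|J|\le N$. Let $D$ be the event that $A$ and $B$ have disjoint witnesses $K\subset I$ and $L\subset J$ with $|K|\le k$ and $|L|\le l$. Then
$$
   \P(D)\le C_N(k,l)\,\P(A)\,\P(B).
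$$
In particular, if $2m\le N$ and $k+l\le m$, then \eqref{eq-main} holds for all $A,B\subset\Omega_{m,N}$, and its factor is the best possible.
\end{theorem}

The proof needs two lemmas. In this subsection $\bm Z$ is uniform on $\Omega_{N,N}$. For a permutation $\rho$ of the coordinates, $\bm z\circ\rho$ denotes the vector $(z_{\rho(i)})_{i\in[N]}$.

\begin{lemma}\label{le-swap}
Let $\rho$ be an involution of $[N]$. Let $D_\rho$ be the set of permutations at which $A$ and $B$ have disjoint witnesses $K$ and $L$ with $K\cap\rho(L)=\emptyset$. Then
$$
   \P(\bm Z\in D_\rho)\le \P(\bm Z\in A,\ \bm Z\circ\rho\in B).
$$
\end{lemma}

\begin{proof}
Write $\rho=\tau_1\cdots\tau_d$ as a product of disjoint transpositions. Take $\Theta$ uniform on $\Omega_{N,N}$ and
$$
   \phi_\theta(\omega)=\theta\circ\tau_1^{\omega_1}\cdots\tau_d^{\omega_d}.
$$
Then $\bm X$ is uniform and $\bm Y=\bm X\circ\rho$. A set $K$ is fixed by the coins $j$ for which $\tau_j$ moves an element of $K$. If $K\cap L=K\cap\rho(L)=\emptyset$, no $\tau_j$ moves both an element of $K$ and an element of $L$. The claim follows from Lemma \ref{le-coins}.
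\end{proof}

The second lemma is the case of disjoint $I$ and $J$. It is a sharp counterpart, for non-monotone events, of the NA property of permutations.

\begin{lemma}\label{le-disjoint}
Let $I,J\subset[N]$ be disjoint and let $k+l\le N$. Suppose that, at each of its points, $A$ has a witness in $I$ of size at most $k$. Suppose likewise that, at each of its points, $B$ has a witness in $J$ of size at most $l$. Then
$$
   \P(A\cap B)\le C_N(k,l)\,\P(A)\,\P(B).
$$
\end{lemma}

\begin{proof}
Let $\bm U$, $\bm V$ and $\bm Z$ be independent uniform permutations. Let $\rho$ be the random involution that exchanges $i\in I$ and $j\in J$ whenever $U_i=V_j$, and fixes all other coordinates. We claim that
\begin{equation}\label{eq-indep}
   \big(\bm Z_I,\ (\bm Z\circ\rho)_J\big)\stackrel{d}{=}(\bm U_I,\bm V_J).
\end{equation}
Given $\rho$, the right side is uniform on the pairs of injections $u:I\to[N]$ and $v:J\to[N]$ such that $u_i=v_j$ exactly when $i=\rho(j)$. These pairs correspond bijectively to the injections $w:I\cup\rho(J)\to[N]$, through $u_i=w_i$ and $v_j=w_{\rho(j)}$. Given $\rho$, the restriction of $\bm Z$ to $I\cup\rho(J)$ is a uniform injection. This proves \eqref{eq-indep}.

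The events $A$ and $B$ are determined by the coordinates in $I$ and in $J$, respectively. By \eqref{eq-indep} and Lemma \ref{le-swap}, applied conditionally on $\rho$,
\begin{equation}\label{eq-step2}
   \P(A)\,\P(B)=\P(\bm Z\in A,\ \bm Z\circ\rho\in B)\ge \P(\bm Z\in D_\rho).
\end{equation}
Fix $\bm z\in A\cap B$, with witnesses $K\subset I$ and $L\subset J$ of sizes at most $k$ and $l$. The condition $K\cap\rho(L)=\emptyset$ says that $\bm U(K)\cap\bm V(L)=\emptyset$. Hence
$$
   \P(\bm z\in D_\rho)\ge \frac{1}{C_N(|K|,|L|)}\ge\frac1{C_N(k,l)}.
$$
Since $\bm Z$ and $\rho$ are independent, the right side of \eqref{eq-step2} is at least $\P(A\cap B)/C_N(k,l)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-half}]
Let $A_0\subset A$ be the set of permutations at which $A$ has a witness in $I$ of size at most $k$. Every such witness is also a witness for $A_0$. Define $B_0\subset B$ in the same way, using $J$ and $l$.

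Since $|I|+|J|\le N$, at least $|I\cap J|$ coordinates lie outside $I\cup J$. Let $\rho$ exchange each element of $I\cap J$ with its own partner outside $I\cup J$, and fix the other coordinates. Then $\rho(J)\cap I=\emptyset$. So $K\cap\rho(L)=\emptyset$ for all $K\subset I$ and $L\subset J$, and Lemma \ref{le-swap} for $A_0$ and $B_0$ gives
$$
   \P(D)\le\P(A_0\cap B_1),\qquad\text{where } B_1=\{\bm z:\ \bm z\circ\rho\in B_0\}.
$$
If $L$ is a witness for $B_0$ at $\bm z\circ\rho$, then $\rho(L)$ is a witness for $B_1$ at $\bm z$. Thus Lemma \ref{le-disjoint} applies to $A_0$ and $B_1$, with the disjoint sets $I$ and $\rho(J)$. As $\P(B_1)=\P(B_0)$, we obtain
$$
   \P(D)\le C_N(k,l)\,\P(A_0)\,\P(B_0)\le C_N(k,l)\,\P(A)\,\P(B).
$$
For the last assertion, regard the sample as the first $m$ coordinates of a permutation, take $I=J=[m]$, and recall Example \ref{ex-cyl}.
\end{proof}

\begin{corollary}\label{co-many}
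Let $2m\le N$ and $k_1+\cdots+k_r\le m$. The probability that events $A_1,\ldots,A_r\subset\Omega_{m,N}$ have pairwise disjoint witnesses of sizes at most $k_1,\ldots,k_r$ does not exceed
$$
   \frac{(N)_{k_1}\cdots(N)_{k_r}}{(N)_{k_1+\cdots+k_r}}\ \prod_{j=1}^r\P(A_j).
$$
\end{corollary}

\begin{proof}
Let $D_j$ be the corresponding event for $A_1,\ldots,A_j$. The union of the $j$ witnesses is a witness for $D_j$. Hence $D_{j+1}\subset D_j\bx_{k_1+\cdots+k_j,\,k_{j+1}}A_{j+1}$, and the factors in \eqref{eq-main} telescope.
\end{proof}

\begin{example}
Consider a property of subsamples $(x_i)_{i\in K}$ that holds for the empty subsample and is inherited by subsets of $K$. Let $T$ be the largest size of a subsample with this property. For instance, $T$ may be the length of the longest increasing subsequence, or the number of $i$ for which $(i,x_i)$ lies in a prescribed subset of $[m]\times[N]$. Splitting a subsample shows that $\{T\ge k+l\}\subset\{T\ge k\}\bx_{k,l}\{T\ge l\}$. So, if $2m\le N$, the numbers $u_k=(N)_k\,\P(T\ge k)$ satisfy $u_{k+l}\le u_ku_l$. \qed
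\end{example}

\subsection{Samples of arbitrary size}

When $2m>N$, there are too few unused coordinates for the first step of the preceding proof. A different argument gives the best factor for $A\bx B$ at every sample size.

\begin{theorem}\label{th-all}
Let $m\le N$ and $A,B\subset\Omega_{m,N}$. For each $\bm x\in A\bx B$, choose a witness $K_{\bm x}$ for $A$ whose complement in $[m]$ is a witness for $B$. Then
\begin{equation}\label{eq-weighted}
   \sum_{\bm x\in A\bx B}\frac{1}{(N)_{|K_{\bm x}|}\,(N)_{m-|K_{\bm x}|}}\le \P(A)\,\P(B).
\end{equation}
Consequently, \eqref{eq-main} holds whenever $k+l=m$, and
\begin{equation}\label{eq-best}
   \P(A\bx B)\le C_N\big(\lfloor m/2\rfloor,\lceil m/2\rceil\big)\,\P(A)\,\P(B).
\end{equation}
Both factors are the best possible.
\end{theorem}

For permutations, \eqref{eq-weighted} reads
$$
   \sum_{\bm x\in A\bx B}|K_{\bm x}|!\,(N-|K_{\bm x}|)!\le|A|\,|B|.
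$$

The proof uses the following knockout tournament. There are $N$ seats, and at the start player $i$ occupies seat $i$. The \emph{schedule} $\Theta=(a_t,b_t)_{t\in[m]}$ is drawn first. Put $R_1=[N]$. Given the earlier choices, let $(a_t,b_t)$ be uniform on $R_t\times R_t$, and put $R_{t+1}=R_t\setminus\{a_t\}$. Coins $\omega\in\{0,1\}^m$ then decide the results. Before stage $t$, the remaining players occupy the seats in $R_t$.
\begin{itemize}
\item If $a_t\ne b_t$, the occupants of these two seats play a match. The occupant of $a_t$ loses if $\omega_t=0$, and the occupant of $b_t$ loses if $\omega_t=1$. The loser leaves and the winner takes seat $b_t$.
\item If $a_t=b_t$, the occupant of this seat leaves without playing.
\end{itemize}
Let $\phi_\Theta(\omega)\in\Omega_{m,N}$ list the players in the order in which they leave. This defines a coin scheme, with $\bm X=\phi_\Theta(\omega)$ and $\bm Y=\phi_\Theta(\bar\omega)$. Let $O_t$ be the player who beats $X_t$ under $\omega$, and put $O_t=X_t$ if $a_t=b_t$.

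\begin{lemma}\label{le-knockout}
This tournament has the following properties.
\begin{itemize}
\item[{\rm (i)}] $\bm X$ and $\bm Y$ are independent and uniform on $\Omega_{m,N}$.
\item[{\rm (ii)}] Given $\bm X$, the variables $O_1,\ldots,O_m$ are independent, and $O_t$ is uniform on $[N]\setminus\{X_1,\ldots,X_{t-1}\}$.
\item[{\rm (iii)}] Let $K,L\subset[m]$ be disjoint. If $O_t\notin\bm X(L)$ for all $t\in K$ and $O_t\notin\bm X(K)$ for all $t\in L$, then $K$ and $L$ are fixed by disjoint sets of coins.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $\omega$ and on the schedule before stage $t$. This determines the current seating under $\omega$ and under $\bar\omega$. Let $(\alpha,\beta)$ equal $(a_t,b_t)$ if $\omega_t=0$, and $(b_t,a_t)$ otherwise. This pair is uniform on $R_t\times R_t$. Under $\omega$, seat $\alpha$ holds $X_t$ and seat $\beta$ holds $O_t$. Under $\bar\omega$, seat $\beta$ holds $Y_t$.

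It follows that $(X_t,Y_t)$ is conditionally uniform on
$$
  \big([N]\setminus\{X_1,\ldots,X_{t-1}\}\big)\times\big([N]\setminus\{Y_1,\ldots,Y_{t-1}\}\big),
$$
which proves (i). Also, $(X_t,O_t)$ is conditionally uniform on $([N]\setminus\{X_1,\ldots,X_{t-1}\})^2$. So all pairs $(\bm x,\bm o)$ with $\bm x\in\Omega_{m,N}$ and $o_t\notin\{x_1,\ldots,x_{t-1}\}$ for every $t$ are equally likely. This proves (ii).

For (iii), let $W_t$ be the set of stages at which player $X_t$ plays a match under $\omega$, and suppose that $\omega'$ agrees with $\omega$ on $W_t$. Whether a player is called at a given stage depends only on his seat and the schedule. If he is called to a match, the coin of that stage decides whether he leaves, and a winner's next seat is given by the schedule. By induction on the stage, player $X_t$ occupies the same seats under $\omega'$ as under $\omega$, and again leaves at stage $t$. Thus $\bigcup_{t\in K}W_t$ fixes $K$, and $\bigcup_{t\in L}W_t$ fixes $L$.

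A stage $u$ common to these two sets is a match between a player of $\bm X(K)$ and a player of $\bm X(L)$. Its loser is $X_u$. Hence either $u\in K$ and $O_u\in\bm X(L)$, or $u\in L$ and $O_u\in\bm X(K)$. Both are excluded by assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-all}]
For disjoint $K,L\subset[m]$, write $K_{>t}=\{i\in K:i>t\}$, and similarly $K_{<t}$, $L_{>t}$ and $L_{<t}$. By Lemma \ref{le-knockout}(ii), given $\bm X$, the condition in Lemma \ref{le-knockout}(iii) has probability
\begin{equation}\label{eq-p}
   p_N(K,L)=\prod_{t\in K}\Big(1-\frac{|L_{>t}|}{N-t+1}\Big)\prod_{t\in L}\Big(1-\frac{|K_{>t}|}{N-t+1}\Big).
\end{equation}
Lemmas \ref{le-coins} and \ref{le-knockout} therefore give, for any choice of disjoint witnesses $K_{\bm x}$ and $L_{\bm x}$,
\begin{equation}\label{eq-master}
   \frac1{(N)_m}\sum_{\bm x\in A\bx B}p_N(K_{\bm x},L_{\bm x})\le\P(A)\,\P(B).
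\end{equation}

Now suppose that $K$ and $L$ partition $[m]$, with sizes $k$ and $l$. For $t\in K$ we have $t-1=|K_{<t}|+|L_{<t}|$, so
$$
    N-t+1-|L_{>t}|=N-l-|K_{<t}|.
$$
The product of these numbers over $t\in K$ is $(N-l)_k$. The corresponding product over $t\in L$ is $(N-k)_l$. Hence, however the two sets interlace,
$$
   p_N(K,L)=\frac{(N-l)_k\,(N-k)_l}{(N)_m}=\frac{(N)_m}{(N)_k\,(N)_l}.
$$
Substituting in \eqref{eq-master} proves \eqref{eq-weighted}.

If $k+l=m$ and $\bm x\in A\bx_{k,l}B$, we can enlarge the witnesses so that they partition $[m]$ with $|K_{\bm x}|=k$. This gives \eqref{eq-main}. The ratio of $(N)_{k+1}(N)_{m-k-1}$ to $(N)_k(N)_{m-k}$ is $(N-k)/(N-m+k+1)$, so $(N)_k(N)_{m-k}$ is largest at $k=\lfloor m/2\rfloor$. This gives \eqref{eq-best}. Example \ref{ex-cyl} shows that both factors are attained.
\end{proof}

\begin{remark}
The order in which players leave is generated by a version of the Fisher--Yates shuffle. Changing one coin exchanges the roles of the two sub-brackets that meet in a match. This resembles the action of \citet{FS74} on increasing binary trees.
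\end{remark}

If the witnesses leave some coordinates unused, $p_N(K,L)$ depends on their positions. Averaging over positions leads to the following recursion, which will also serve for random draws. Fix $\epsilon\in\{0,1/2\}$. For non-negative integers with $a+b\le r$, put $q_\epsilon(r,a,b)=1$ if $ab=0$. Otherwise put $s=r-\epsilon$, $f=r-a-b$ and
\begin{equation}\label{eq-rec}
\begin{split}
  q_\epsilon(r,a,b)={}&\frac ar\Big(1-\frac bs\Big)q_\epsilon(r-1,a-1,b)
     +\frac br\Big(1-\frac as\Big)q_\epsilon(r-1,a,b-1)\\
   &+\frac fr\,q_\epsilon(r-1,a,b),
\end{split}
\end{equation}
where the last term is omitted if $f=0$.

\begin{lemma}\label{le-rec}
We have $q_\epsilon(r,a,b)\ge C_{r-\epsilon}(a,b)^{-2}$. If $a+b=r$, then $q_\epsilon(r,a,b)=C_{r-\epsilon}(a,b)^{-1}$.
\end{lemma}

\begin{proof}
We use induction on $r$, and may assume that $a,b\ge1$. Put $c=1/C_s(a,b)$ and $h=ab/((s-a)(s-b))$. From \eqref{eq-C},
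$$
  \frac1{C_{s-1}(a-1,b)}=\frac{cs}{s-b},\qquad \frac1{C_{s-1}(a,b-1)}=\frac{cs}{s-a},\qquad
  \frac1{C_{s-1}(a,b)}=c\,(1-h),
$$
the last identity being needed only for $f\ge1$. If $f=0$, then \eqref{eq-rec} and the induction hypothesis give $q_\epsilon(r,a,b)=(a/r)c+(b/r)c=c\ge c^2$. If $f\ge1$, they give
\begin{align*}
  \frac{r\,q_\epsilon(r,a,b)}{c^2}&\ge\frac{as}{s-b}+\frac{bs}{s-a}+f(1-h)^2\\
  &\ge a+h(s-a)+b+h(s-b)+f-2fh\\
  &=r+h(a+b-2\epsilon)\ \ge\ r. \qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th-square}
If $k+l\le m\le N$ and $A,B\subset\Omega_{m,N}$, then
$$
   \P(A\bx_{k,l}B)\le C_N(k,l)^2\,\P(A)\,\P(B).
$$
\end{theorem}

\begin{proof}
By extending the sample to a permutation, we may assume $m=N$. For $\bm x\in A\bx_{k,l}B$, choose disjoint witnesses $K_{\bm x}$ and $L_{\bm x}$ of sizes at most $k$ and $l$. Relabelling the coordinates by a permutation $\sigma$ preserves probabilities, so \eqref{eq-master} yields
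$$
   \frac1{N!}\sum_{\bm x\in A\bx_{k,l}B}p_N\big(\sigma(K_{\bm x}),\sigma(L_{\bm x})\big)\le\P(A)\,\P(B).
$$
Take $\sigma$ uniform. Splitting according to whether coordinate $1$ lies in $\sigma(K)$, in $\sigma(L)$ or in neither, we see from \eqref{eq-p} that the average of $p_N(\sigma(K),\sigma(L))$ obeys \eqref{eq-rec} with $\epsilon=0$. It therefore equals $q_0(N,|K|,|L|)$. Lemma \ref{le-rec} completes the proof.
\end{proof}

For full permutations, equality in \eqref{eq-main} occurs in a second way.

\begin{example}
Let $I,V\subset[N]$ have sizes $k$ and $l$, where $k+l\le N$, and let $A=\{\bm x\in\Omega_{N,N}:\bm x(I)\cap V=\emptyset\}$. At each $\bm x\in A$, the disjoint sets $I$ and $\{i:x_i\in V\}$ are both witnesses for $A$. Hence $A\bx_{k,l}A=A$. Since $\P(A)=1/C_N(k,l)$, we have $\P(A\bx_{k,l}A)=C_N(k,l)\,\P(A)^2$. \qed
\end{example}

We know of no example that requires a larger factor, but we have not been able to remove the square.

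\begin{conjecture}\label{conj}
Inequality \eqref{eq-main} holds on $\Omega_{m,N}$ for all $k+l\le m\le N$.
\end{conjecture}

\subsection{Populations with two values}

If the population has only two values, no restriction on the sample size is needed. The next theorem complements that of \citet{BJ12} by allowing arbitrary events. Its proof uses their pairing.

\begin{theorem}\label{th-slice}
Let $\Omega$ be the set of vectors in $\{0,1\}^N$ with exactly $r$ ones, with the uniform distribution. Then \eqref{eq-main} holds for all $A,B\subset\Omega$ and all $k+l\le N$. The factor is attained if $k\le r$ and $l\le N-r$.
\end{theorem}

\begin{proof}
Let $\bm X$ and $\bm Y$ be independent and uniform on $\Omega$. The sets $\{i:X_i>Y_i\}$ and $\{i:X_i<Y_i\}$ have a common size $d$. Let $M$ be a uniform perfect matching between them, regarded as a set of unordered pairs. Each possible triple $(\bm X,\bm Y,M)$ has probability $\binom Nr^{-2}/d!$. So, given $\Theta=(M,\bm X+\bm Y)$, independent fair coins decide which member of each pair has $X_i=1$, and reversing the coins gives $\bm Y$. This is a coin scheme. Disjoint sets $K$ and $L$ are fixed by disjoint sets of coins if no pair of $M$ meets both. By Lemma \ref{le-coins}, it suffices to show that
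\begin{equation}\label{eq-slice}
   \P(\text{no pair of $M$ meets both $K$ and $L$}\mid \bm X=\bm x)\ge\frac1{C_N(k,l)}
\end{equation}
for disjoint $K$ and $L$ of sizes at most $k$ and $l$.

Let $I=\{i:x_i=1\}$ and $J=\{i:x_i=0\}$. Given $\bm X=\bm x$, each matching of $d$ pairs between $I$ and $J$ has probability $\binom Nr^{-1}/d!$. For independent uniform permutations $\bm U$ and $\bm V$, the matching $\{\{i,j\}:i\in I,\ j\in J,\ U_i=V_j\}$ has the same law. Indeed, by the bijection in the proof of Lemma \ref{le-disjoint}, it takes each such value with probability
$$
   \frac{(N)_{N-d}}{(N)_r\,(N)_{N-r}}=\binom Nr^{-1}\frac1{d!}.
$$
Put $H=\bm U(K\cap I)\cup\bm V(K\cap J)$, so that $|H|\le k$. No pair meets both $K$ and $L$ if $\bm U(L\cap I)$ and $\bm V(L\cap J)$ both avoid $H$. Given $\bm U_{K\cap I}$ and $\bm V_{K\cap J}$, these two events are independent. With $l_1=|L\cap I|$ and $l_0=|L\cap J|$, their joint probability is at least
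$$
  \frac{(N-k)_{l_1}}{(N)_{l_1}}\cdot\frac{(N-k)_{l_0}}{(N)_{l_0}}\ge\frac{(N-k)_l}{(N)_l}=\frac1{C_N(k,l)},
$$
because $1-k/(N-i)$ decreases in $i$. This proves \eqref{eq-slice}. For equality, let $A$ prescribe ones at $k$ coordinates and let $B$ prescribe zeros at $l$ others.
\end{proof}

In particular, \eqref{eq-main} holds for arbitrary properties of a uniform random graph with $n$ vertices and a given number of edges, with $N=\binom n2$.

\section{Tournaments with a random draw}\label{sect-4}

\subsection{The draw}

Let $\mathcal M_n$ be the set of partitions of $[2n]$ into pairs, with the uniform distribution. A witness for $A\subset\mathcal M_n$ at $\bm x$ is now a set $K$ of pairs of $\bm x$ such that every draw containing $K$ lies in $A$. This is Definition \ref{def-box} for the indicator vector of the draw, with witnesses restricted to pairs that are present. The events $A\bx B$ and $A\bx_{k,l}B$ are defined accordingly.

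\begin{theorem}\label{th-draw}
Let $A,B\subset\mathcal M_n$ and $s=n-1/2$. Then
$$
   \P(A\bx B)\le C_s\big(\lfloor n/2\rfloor,\lceil n/2\rceil\big)\,\P(A)\,\P(B),
$$
and $\P(A\bx_{k,l}B)\le C_s(k,l)\,\P(A)\,\P(B)$ whenever $k+l=n$. These factors are the best possible. If $k+l<n$, the best factor for $A\bx_{k,l}B$ lies between $C_s(k,l)$ and $C_s(k,l)^2$.
\end{theorem}

\begin{proof}
A draw contains $k$ given disjoint pairs with probability $2^{-k}/(s)_k$. The lower bounds follow as in Example \ref{ex-cyl}.

For the upper bounds, modify the tournament of Lemma \ref{le-knockout}. Start with $R_1=[2n]$. At stage $t\in[n]$, the schedule chooses a seat $h_t$ uniformly from $R_t$, then $(a_t,b_t)$ uniformly from $(R_t\setminus\{h_t\})^2$, and sets $R_{t+1}=R_t\setminus\{h_t,a_t\}$. Seats $a_t$ and $b_t$ are treated as before. The player who leaves is paired with the occupant of $h_t$, who leaves too. Let $\phi_\Theta(\omega)\in\mathcal M_n$ be the resulting draw.

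Suppose that $2r$ players remain, and condition on $\omega$, on the earlier schedule and on $h_t$. As in Lemma \ref{le-knockout}, the partners assigned to the occupants of $h_t$ under $\omega$ and under $\bar\omega$ are independent, and each is uniform on the $2r-1$ available players. Fix $\bm x,\bm y\in\mathcal M_n$. If all pairs formed so far belong to $\bm x$ and $\bm y$, respectively, then the next two pairs do so with probability $(2r-1)^{-2}$. Hence $\bm X$ and $\bm Y$ are independent and uniform.

Under $\omega$, let $H_t$ be the occupant of $h_t$, let $P_t$ be his partner, and let $O_t$ be the player who beats $P_t$, with $O_t=P_t$ if there is no match. Given the past, $H_t$ is uniform on the remaining players. Given also $H_t$, the variables $P_t$ and $O_t$ are independent and uniform on the other remaining players. So all possible sequences $(H_t,P_t,O_t)_{t\in[n]}$ are equally likely. Given $\bm X$, the pairs are therefore formed in a uniformly random order. Given all the $H_t$ and $P_t$, the $O_t$ are independent, and each is uniform on the remaining players other than $H_t$.

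Each pair of $\bm X$ is fixed by the coins of the matches played by its two members, since these coins determine the seats of both until they leave. Let $K$ and $L$ be disjoint sets of pairs of $\bm X$. Their sets of coins can meet only if, at some stage, the pair being formed belongs to one of them and $O_t$ is in a pair of the other.

Suppose that $r$ pairs remain, $a$ of them in $K$ and $b$ in $L$. The next pair is in $K$ with probability $a/r$, and then $O_t$ is in a pair of $L$ with probability $2b/(2r-1)=b/(r-1/2)$. The same holds with the roles exchanged. Thus, given $\bm X$, the probability that no such stage occurs obeys \eqref{eq-rec} with $\epsilon=1/2$. By Lemma \ref{le-coins}, for any choice of disjoint witnesses,
$$
   \sum_{\bm x\in A\bx B}\P(\bm X=\bm x)\,q_{1/2}\big(n,|K_{\bm x}|,|L_{\bm x}|\big)\le\P(A)\,\P(B).
$$
The first part of Lemma \ref{le-rec} gives the factor $C_s(k,l)^2$. For the other two bounds, enlarge the witnesses so that they partition $\bm x$, apply the second part of Lemma \ref{le-rec}, and conclude as in Theorem \ref{th-all}.
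\end{proof}

\subsection{The scores}

We return to model (3) of Subsection \ref{subsect-models}. Here a witness is a set of players whose scores force the event.

\begin{corollary}\label{co-scores}
Consider a knockout tournament with a random draw and $N=2^\ell$ equally strong players, where $\ell\ge2$. Let $A$ and $B$ be arbitrary sets of score vectors, and let $k+l\le N$. Fix one of the following two conditions:
\begin{itemize}
\item[{\rm (a)}] $K\subset I$ and $L\subset J$, for given sets of players with $|I|+|J|\le N$;
\item[{\rm (b)}] every player in $K\cup L$ wins at least one match.
\end{itemize}
Then the probability that $A$ and $B$ have disjoint witnesses $K$ and $L$, of sizes at most $k$ and $l$ and satisfying this condition, is at most $C_N(k,l)\,\P(A)\,\P(B)$.
\end{corollary}

\begin{proof}
Write $S_i=s_{Z_i}$, where $\bm Z$ is a uniform permutation and $s_1,\ldots,s_N$ are the scores in a fixed order. A witness for an event of $\bm S$ is a witness for the corresponding event of $\bm Z$, so case (a) follows from Theorem \ref{th-half}. For case (b), let $V=\{v:s_v\ge1\}$, a set of size $N/2$. Specifying $\bm Z$ on $K$ is the same as specifying $\bm Z^{-1}$ on $\bm Z(K)$. Under (b), the sets $\bm Z(K)$ and $\bm Z(L)$ are disjoint subsets of $V$. Apply Theorem \ref{th-half} to the uniform permutation $\bm Z^{-1}$, with $I=J=V$.
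\end{proof}

\begin{remark}
Although many scores are tied, the factor in Corollary \ref{co-scores} is attained whenever $k,l\le N/4$. Let $A$ say that $k$ named players win exactly one match each. Let $B$ prescribe feasible scores, all at least $2$, for $l$ other named players. The two events use disjoint sets of values, so $\P(A\cap B)=C_N(k,l)\,\P(A)\,\P(B)$. The named players satisfy (b), and they satisfy (a) with $I$ and $J$ equal to the two groups.
\end{remark}

\end{document}
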